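\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\p}{\mathtt{p}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\sm}{\mathrm{smry}}
\newcommand{\lex}{\mathrm{lex}}

\begin{document}

\title{Strongly Adaptive Synthesis with Many Truth Values: Exact Algorithms and an Undominated Randomized Fallback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strongly Adaptive Synthesis with Many Truth Values}
\institute{}
\maketitle

\begin{abstract}
A strongly adaptive strategy secures the best enforceable value after every history, and it offers the environment the best opportunities to make mistakes. Nayak, Neider, and Zimmermann introduced these strategies for the five-valued logic rLTL. They showed that such a strategy need not exist and proposed a doubly-exponential algorithm that finds one if it does.

We strengthen this result in two ways. First, for parity payoffs with any number of values and for mean payoffs, we decide existence and construct a strategy in polynomial time, given an oracle for ordinary parity or mean-payoff games, respectively. Our algorithm detects an obstruction to existence on which the earlier one errs. Second, we remove the need for an existence assumption. On every finite arena with a prefix-independent Borel payoff whose values are attained, we construct a randomized strategy that secures the best enforceable value almost surely, is undominated in the opportunities it offers, and is strongly adaptive whenever any strategy is. Neither randomization nor the passage to undominated strategies can be avoided. For rLTL, both constructions take doubly-exponential time, and we prove that deciding existence is 2EXPTIME-complete.
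\end{abstract}

\section{Introduction}

Reactive synthesis treats the environment as a perfect opponent, although real environments are rarely that. The difference matters when a specification has several degrees of satisfaction, as in robust Linear Temporal Logic (rLTL)~\cite{TN}. The environment may then make a \emph{bad move}, after which the system can enforce a higher degree than before.

Nayak, Neider, and Zimmermann~\cite{NNZ} call a strategy \emph{adaptive} if it enforces the best possible value from every play prefix. They rank adaptive strategies by \emph{summaries}, which list the values gained through successive bad moves. A strategy is \emph{strongly adaptive} if its summary is optimal at all prefixes simultaneously. Their main theorem~\cite[Theorem~4]{NNZ} states that the existence of such a strategy in an rLTL game is decidable in doubly-exponential time, and that one with doubly-exponential memory can then be computed.

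This theorem has two limitations. Its algorithm runs through all summaries, and with $m$ truth values there are $2^m-1$ of them. More importantly, it yields no strategy when the answer is negative, which happens already in very small games. We overcome both limitations for finite arenas with prefix-independent Borel payoffs whose values are attained. This class covers rLTL games, by the usual product construction, as well as mean-payoff games. Let $n$ be the number of vertices and $m\le n$ the number of distinct values of vertices.

Our first result (Theorem~\ref{thm:strong}) is that, given these values, the optimal summaries can be computed by solving $O(nm^3)$ ordinary win/lose games. For parity and mean payoffs, we obtain a polynomial-time reduction of strongly adaptive synthesis to ordinary parity and mean-payoff games, respectively. For parity payoffs, the strategy has the least memory size possible in the worst case.

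Our second result (Theorem~\ref{thm:step}) is that every game in the class has what we call a \emph{stepwise adaptive} strategy, and that one is found with the same number of queries. No adaptive strategy improves its summary at one prefix without worsening it at another. Whenever strongly adaptive strategies exist, the two notions coincide. In general, the strategy we construct is randomized, uses a step counter, and guarantees its value almost surely. Examples show that one cannot insist on a sure guarantee or on optimality at all prefixes. For parity and mean payoffs, we return a pure stepwise adaptive strategy whenever there is one.

Our results cannot be derived from the lemmas of~\cite{NNZ}. The optimal summaries of two prefixes can require incompatible moves, and Example~\ref{ex:conflict} shows that the criterion of~\cite[Lemma~5]{NNZ} can then report a strategy that does not exist. The statement of their main theorem is nevertheless true, as it follows from Theorem~\ref{thm:rltl} below.

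Section~\ref{sec:prelim} fixes the setting, and Sections~\ref{sec:strong} and~\ref{sec:step} present the two results. Section~\ref{sec:rltl} applies them to rLTL and shows that doubly-exponential time is needed even to decide existence. The lemmas are proved in the appendix.

\paragraph*{Related Work.}
Bad moves, summaries, and (strongly) adaptive strategies are taken from~\cite{NNZ}, as is the idea of connecting them to the obliging games of Chatterjee, Horn, and L\"oding~\cite{CHL}. The game in our proof of Lemma~\ref{lem:pure}, in which the system proposes moves to the environment, adapts the reduction of~\cite{CHL}. Hausmann and Piterman~\cite{HP} improved the time and memory bounds for obliging games. There, the goal that has to remain achievable is part of the input. Here, the main task is to determine these goals and to decide whether they are compatible.

De Giacomo, Parretti, and Zhu~\cite{DPZ} study multi-tier goals over finite traces. Their strategies always exist and are computed with an overhead quadratic in the number of tiers. They aim at the highest tier reachable with cooperation, whereas a summary records the least profitable sequence of mistakes. Admissible strategies~\cite{Faella,BPRS} are undominated with respect to payoffs against individual opponents, which is again a different order. Krishna, Mallik, and Suman~\cite{KMS} mix strategies with time-varying probabilities in order to adapt to the GR(1) assumptions that the environment fulfils.

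Example~\ref{ex:conflict} is an instance of time inconsistency in the sense of Strotz~\cite{Strotz}. Refining a set of optimal strategies in rounds so as to profit from mistakes goes back to Dresher's procedure for matrix games~\cite{Dresher}. Deviating from a good strategy with summable probabilities is a standard device.

\section{Preliminaries}\label{sec:prelim}

We recall the notions of~\cite{NNZ}, extended to general payoffs and to randomized strategies.

\paragraph{Games.}
An arena is a finite graph $(V,E)$ without dead ends, with a partition $V=V_0\cup V_1$ between Player~0 (he) and Player~1 (she). It has a set $I$ of initial vertices from which all vertices are reachable. A \emph{prefix} $\p$ is a finite path starting in $I$, and $\last(\p)$ is its last vertex. An edge belongs to the owner of its source.

A \emph{game} consists of an arena and a payoff function $f$ from infinite paths to a totally ordered set, with the following properties:
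\begin{itemize}
\item removing a finite initial part of a path does not change its payoff;
\item every set $\{\rho\mid f(\rho)\ge b\}$ is Borel;
\item for every vertex $v$ there is a largest $b$, denoted $\val(v)$, such that Player~0 can enforce $f\ge b$ from $v$.
\end{itemize}
We put $n=|V|$ and $m=|\val(V)|$, and \emph{value} means an element of $\val(V)$. A \emph{query} asks for the winning region of Player~0 for an objective $f\ge b$ on a subgraph without dead ends.

A \emph{parity payoff} has finite range and is given by one coloring $\Omega_b\colon V\to\{0,\dots,d\}$ for each $b$ in the range. Here $f(\rho)\ge b$ holds if and only if the largest $\Omega_b$-color occurring infinitely often on $\rho$ is even. A \emph{mean payoff} is the limit inferior of the average of integer vertex weights. In both cases, queries are ordinary parity or mean-payoff games and have uniform memoryless winning strategies~\cite{EJ,EM}. We let oracles for these games return such strategies. Moreover, $\val$ is computable with polynomially many queries. For mean payoffs this is a binary search among fractions with denominator at most $n$.

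\paragraph{Strategies.}
A strategy $\sigma$ of Player~0 maps each prefix ending in $V_0$ to a distribution over successors. It is \emph{pure} if it never randomizes; only pure strategies are considered in~\cite{NNZ}. A pure strategy has memory size $k$ if it is computed by a $k$-state machine that reads the edges taken and selects moves from its state and the current vertex.

A move after $\p$ is \emph{possible} if it belongs to Player~1 or has positive probability under $\sigma$. A \emph{$\sigma$-continuation} of $\p$ is a path from $\last(\p)$ that extends $\p$ by possible moves. The prefix $\p$ itself need not comply with $\sigma$. We call $\sigma$ \emph{adaptive} if, from every prefix $\p$ and against every pure strategy of Player~1, the payoff is at least $\val(\last(\p))$ with probability one. For pure $\sigma$, this means that all infinite continuations have such a payoff, as in~\cite{NNZ}.

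\begin{remark}\label{rem:det}
If Player~0 can satisfy a Borel objective almost surely against every pure strategy, then Player~1 has no winning strategy. By Borel determinacy~\cite{Martin}, Player~0 then has a pure winning strategy.
\end{remark}

\paragraph{Bad Moves and Summaries.}
The value of a vertex in $V_0$ is the maximum, and that of a vertex in $V_1$ the minimum, of the values of its successors. An edge is \emph{neutral} if it preserves the value and \emph{bad} if it increases it. Let $E_0$ be the set of neutral and bad edges. Every vertex has a neutral edge, all bad edges belong to Player~1, and all her edges are in $E_0$. By Remark~\ref{rem:det}, adaptive strategies use only edges of $E_0$.

A \emph{trace} is a nonempty, strictly increasing sequence of values. The trace of a path in $E_0$ lists the distinct values along it. For a trace $t$ whose first entry is at least $b$, let $b\circ t$ be $t$ if $t$ starts with $b$, and the concatenation $bt$ otherwise. We say that $s$ is \emph{left of} $t$ if neither is a prefix of the other and $s$ is smaller at the first difference. We use two total orders:
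\begin{align*}
s<_\lex t &\quad\text{if $s$ is left of $t$ or $s$ is a proper prefix of $t$,}\\
s\prec t &\quad\text{if $s$ is left of $t$ or $t$ is a proper prefix of $s$.}
\end{align*}
The second one is the Kleene--Brouwer order.

For adaptive $\sigma$, let $T(\sigma,\p)$ be the set of traces of $\sigma$-continuations of $\p$. Finite and infinite continuations yield the same set, since Player~1 can always stop making bad moves. Following~\cite{NNZ}, but omitting padding symbols, the \emph{summary} $\sm(\sigma,\p)$ is the $<_\lex$-least trace among those that have no proper extension in $T(\sigma,\p)$. The two orders agree on such traces, so
\[\sm(\sigma,\p)=\min\nolimits_\prec T(\sigma,\p).\]
An adaptive $\sigma$ is \emph{strongly adaptive} if $\sm(\sigma,\p)\ge_\lex\sm(\sigma',\p)$ for all adaptive $\sigma'$ and all $\p$. By Lemma~\ref{lem:feasible} below, it does not matter whether $\sigma'$ is required to be pure. For pure $\sigma$, this is therefore the notion of~\cite{NNZ}.

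\begin{lemma}\label{lem:basic}
Let $\sigma$ be adaptive and let $\p$ end in $v$.
\begin{enumerate}
\item[(a)] A trace $s$ is a prefix of $\sm(\sigma,\p)$ if and only if $T(\sigma,\p)$ contains $s$ and no trace left of $s$.
\item[(b)] $\sm(\sigma,\p)$ is the $\prec$-minimum of $\val(v)\circ\sm(\sigma,\p w)$ over all possible moves $(v,w)$.
\item[(c)] If a continuation with trace $\sm(\sigma,\p)$ starts with $(v,w)$, then this move attains the minimum in (b), and the remainder from $w$ has trace $\sm(\sigma,\p w)$.
\end{enumerate}
\end{lemma}

\paragraph{Sound Sets and Stopping Games.}
A set $H\subseteq E_0$ is \emph{sound} if it contains all edges of Player~1, and Player~0 can enforce $\val(v)$ from every $v$ using only edges of $H$.

\begin{lemma}\label{lem:sound}
The set $E_0$ is sound. For every sound $H$, there is a pure adaptive strategy $\tau_H$ that uses only edges of $H$. For parity and mean payoffs, a memoryless one is obtained with $m$ oracle calls.
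\end{lemma}

A \emph{stopping game} on $X\subseteq V$ gives each vertex of $X$ a nonempty set of its outgoing edges, each labelled \emph{won}, \emph{lost}, or \emph{open}. Open edges are neutral and end in $X$. The first won or lost edge ends the play with that result for Player~0. He wins an infinite play if its payoff is at least the common value of its vertices.

Such a game is solved with one query for each value occurring in $X$. To see this, remove the attractor of Player~0 to the won edges and the attractor of Player~1 to the lost edges. The open edges among the remaining vertices form a graph without dead ends, and whoever leaves this graph loses. It splits into one part per value.

\paragraph{rLTL Games.}
An rLTL formula $\varphi$ assigns to each infinite word one of the truth values $0000<0001<0011<0111<1111$, which we write as $0,\dots,4$; see~\cite{TN} for the semantics. For instance, $\boxdot a$ has value at least $4,3,2,1$ if $a$ holds always, almost always, infinitely often, and at least once, respectively. An rLTL game consists of $\varphi$ and an arena labelled by sets of propositions, with all vertices initial.

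For each $b$, the words of value at least $b$ are recognized by a deterministic parity automaton with $2^{2^{O(|\varphi|)}}$ states and $2^{O(|\varphi|)}$ colors, constructible in doubly-exponential time (\cite{TN} and~\cite[Section~3.2]{NNZ}). Take the product of the arena with these five automata. Let $I$ consist of the vertices at which all automata are in their initial state, and keep the part reachable from $I$. This is a game with a parity payoff. Its prefixes and plays correspond bijectively to those of the rLTL game, with the same payoffs, so all notions above transfer.

Our examples use $\boxdot a$ and three choice-free lassos $[1]$, $[2]$, $[3]$, labelled $\{a\}\emptyset^\omega$, $(\{a\}\emptyset)^\omega$, and $\{a\}^\omega$. All other vertices are labelled $\emptyset$. Thus, a play entering $[i]$ from outside has value $i$.

\section{Strongly Adaptive Strategies}\label{sec:strong}

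Summaries are formed with $\prec$ but compared with $<_\lex$. Consequently, improving the summary of a prefix can worsen the summary of an earlier one. We first illustrate this effect and then give an algorithm that accounts for it.

\subsection{Motivating Example}

\begin{example}\label{ex:conflict}
Let $u,w\in V_1$ and $v\in V_0$, with edges
\[u\to[3],\quad u\to v,\qquad v\to[1],\quad v\to w,\qquad w\to[1],\quad w\to[2].\]
The vertices $u,v,w$ have value $1$, and all strategies are adaptive. If $\sigma$ surely moves to $[1]$ after $uv$, then
\[\sm(\sigma,u)=(1,3)\quad\text{and}\quad\sm(\sigma,uv)=(1).\]
Otherwise, both summaries equal $(1,2)$. As $(1)<_\lex(1,2)<_\lex(1,3)$, no strategy, pure or randomized, is strongly adaptive.
\end{example}

According to~\cite[Lemma~5]{NNZ}, a strongly adaptive strategy exists if Player~0 wins one obliging game for each class of vertices with equal optimal summary. In Example~\ref{ex:conflict}, he wins all of these games with any strategy. Each of their plays either reaches an added winning sink, or stays in a lasso, where it has the required value and no bad move is demanded. So that lemma fails. Its proof assumes that if a successor of a vertex in $V_1$ has a smaller optimal summary, then this summary is a prefix of the vertex's own. The vertices $u$ and $v$ violate this.

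\subsection{Computing Optimal Summaries}

In view of the example, we do not derive the optimal summary of a vertex from those of its successors. Instead, we test candidate traces directly.

Fix a trace $s=(b_0,\dots,b_k)$, and let $W_k$ be the set of vertices of value $b_k$. For $j=k-1,\dots,0$, let $W_j$ be the winning region of the following stopping game on the vertices of value $b_j$, with the edges of $E_0$. Neutral edges are open. A bad edge to $w$ is won if $\val(w)>b_{j+1}$ or $w\in W_{j+1}$, and lost otherwise. We call $s$ \emph{feasible at} $v$ if some $E_0$-path from $v$ has trace $s$ and lies in $W_0\cup\dots\cup W_k$.

\begin{lemma}\label{lem:feasible}
A trace $s$ is feasible at $\last(\p)$ if and only if it is a prefix of $\sm(\sigma,\p)$ for some adaptive $\sigma$. In that case, $\sigma$ can be chosen pure.
\end{lemma}

Hence the optimal summary at a prefix ending in $v$ is the $<_\lex$-largest trace feasible at $v$. We denote it by $S(v)$. By the lemma, feasible traces are closed under taking nonempty prefixes. We therefore find $S(v)$ by starting from $(\val(v))$ and appending, for as long as possible, the largest value that preserves feasibility. This takes at most $m^2$ tests, each with at most $m$ queries.

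\subsection{Computing Strongly Adaptive Strategies}

Let $\Lambda$ assign to every vertex $v$ a trace starting with $\val(v)$. An adaptive strategy $\sigma$ \emph{realizes} $\Lambda$ if $\sm(\sigma,\p)=\Lambda(\last(\p))$ for all $\p$. The strongly adaptive strategies are exactly those realizing $S$.

An edge $(v,w)\in E_0$ is \emph{tight} if $\Lambda(v)=\val(v)\circ\Lambda(w)$. An \emph{invitation} is a path of tight edges whose last edge is bad. Let $F$ be the set of vertices $v$ for which $\Lambda(v)$ has only one entry.

\begin{lemma}\label{lem:realize}
An adaptive strategy $\sigma$ realizes $\Lambda$ if and only if the following hold.
\begin{description}
\item[Consistent] $\Lambda(v)\preceq\val(v)\circ\Lambda(w)$ for every edge $(v,w)$ of Player~1.
\item[Tight] $\sigma$ uses only tight edges.
\item[Inviting] Every prefix ending outside $F$ has a $\sigma$-continuation that is an invitation.
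\end{description}
\end{lemma}

The first property does not involve $\sigma$, and it is the one that $S$ violates in Example~\ref{ex:conflict}. The other two can be checked by solving ordinary games.

\begin{lemma}\label{lem:pure}
For parity and mean payoffs, one can decide whether a pure strategy realizes $\Lambda$, and if so compute one, in polynomial time with an oracle for parity or mean-payoff games, respectively. For a parity payoff with colors in $\{0,\dots,d\}$, the strategy has memory size $\lfloor d/2\rfloor+1$. For a mean payoff, its only memory is a step counter.
\end{lemma}

The memory bound for parity payoffs cannot be lowered.

\begin{lemma}\label{lem:memory}
For every $d$, some game with a parity payoff and colors in $\{0,\dots,d\}$ has a pure strongly adaptive strategy, but none of memory size less than $\lfloor d/2\rfloor+1$.
\end{lemma}

Applying Lemma~\ref{lem:pure} to $\Lambda=S$ gives our first result.

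\begin{theorem}\label{thm:strong}
\begin{enumerate}
\item In every game as defined in Section~\ref{sec:prelim}, the optimal summaries can be computed from $\val$ in polynomial time with $O(nm^3)$ queries.
\item For parity and mean payoffs, one can decide whether a pure strongly adaptive strategy exists, and if so compute one, in polynomial time with an oracle for parity or mean-payoff games, respectively. For parity payoffs its memory size is $\lfloor d/2\rfloor+1$, which is optimal in the worst case. For mean payoffs it uses a step counter.
\end{enumerate}
\end{theorem}

\begin{remark}
A recent preprint~\cite{Poly}, following a result it attributes to OpenAI, gives strongly polynomial algorithms that solve parity and mean-payoff games and return optimal memoryless strategies. With these as oracles, our algorithms for parity and mean payoffs run in polynomial time. None of our theorems depends on this.
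\end{remark}

\section{Stepwise Adaptive Strategies}\label{sec:step}

We now ask what Player~0 should do if no strongly adaptive strategy exists. For adaptive strategies, say that $\sigma'$ \emph{dominates} $\sigma$ if $\sm(\sigma',\p)\ge_\lex\sm(\sigma,\p)$ for all $\p$, with strict inequality for some $\p$. By Example~\ref{ex:conflict}, we cannot ask for a strategy that is best everywhere, so we ask for an undominated one.

\subsection{Motivating Example}

Pure strategies do not suffice even for this. The following game is a variant of the non-existence example in~\cite{NNZ}.

\begin{example}\label{ex:delay}
Let $v\in V_0$ and $w\in V_1$, with edges $v\to[1]$, $v\to w$, $w\to v$, and $w\to[3]$. Both vertices have value $1$, whereas the play $(vw)^\omega$ has value $0$.

Suppose an adaptive strategy surely moves to $[1]$ at some prefix. Redirecting this single move to $w$ preserves adaptivity. It raises the summary at that prefix from $(1)$ to $(1,3)$ and lowers no other summary. So an undominated strategy moves to $w$ with positive probability at every prefix ending in $v$. In particular, it admits the continuation $(vw)^\omega$, so it is not pure and does not guarantee the value $1$ surely.

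On the other hand, moving to $w$ with probability $2^{-|\p|}$ at $\p$ is strongly adaptive.
\end{example}

\subsection{Definitions}

Comparing two summaries lexicographically amounts to asking a series of questions. Is a first bad move possible? What does it yield? Is a second one possible, and what does that yield? We optimize the answers one at a time, each at \emph{all} prefixes before turning to the next.

Formally, the \emph{scores} of a trace $s=(b_0,\dots,b_k)$ are defined for $1\le j<m$ by
\[
\bigl(c_{2j-1}(s),c_{2j}(s)\bigr)=\begin{cases}(1,b_j)&\text{if }j\le k,\\(0,\bot)&\text{otherwise,}\end{cases}
\]
where $\bot$ is below all values. For traces with the same first entry, $<_\lex$ is the lexicographic order on their score sequences. We write $c_i(\sigma,\p)$ for $c_i(\sm(\sigma,\p))$.

\begin{definition}[Stepwise Adaptive Strategies]
Let $\Sigma_0$ be the set of all adaptive strategies, and let
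\[\Sigma_i=\{\sigma\in\Sigma_{i-1}\mid c_i(\sigma,\p)\ge c_i(\sigma',\p)\text{ for all }\sigma'\in\Sigma_{i-1}\text{ and all }\p\}.\]
A strategy is stepwise adaptive if it belongs to $\Sigma_{2m-2}$.
\end{definition}

For example, a strategy is in $\Sigma_1$ if it is adaptive and keeps a bad move possible at every prefix where some adaptive strategy does. The definition extends that of~\cite{NNZ} conservatively.

\begin{lemma}\label{lem:conservative}
All stepwise adaptive strategies have the same summaries and are undominated. If a strongly adaptive strategy exists, then the stepwise adaptive strategies are exactly the strongly adaptive ones.
\end{lemma}

Each step of the definition demands simultaneous optimality at infinitely many prefixes. We have to show that this demand can always be met.

\subsection{Computing Stepwise Adaptive Strategies}

For a sound set $H$, define the strategy $\xi_H$ as follows. At $\p$, with probability $2^{-|\p|}$ it takes a uniformly random outgoing edge in $H$, and otherwise it follows $\tau_H$. By the Borel--Cantelli lemma, it almost surely follows $\tau_H$ from some point on. The value does not decrease before that point, so $\xi_H$ is adaptive.

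The $\xi_H$-continuations of a prefix ending in $v$ are all the $H$-paths from $v$. Let $T_H(v)$ be the set of their traces. Then $\xi_H$ realizes $L_H(v)=\min_\prec T_H(v)$. To compute $L_H(v)$, maintain the set of vertices reachable from $v$ with the current trace, and repeatedly append the least value reached by a bad edge from this set.

Our algorithm starts with $H=E_0$ and performs rounds $j=1,\dots,m-1$. Round $j$ replaces $H$ by a subset $H'$.

\paragraph{Step 1.} Let $\lambda(v)$ consist of the first $j$ entries of $L_H(v)$, or of all entries if there are fewer. Let $U$ be the set of vertices $v$ for which $L_H(v)$ has more than $j$ entries.

\paragraph{Step 2.} A \emph{link} is an edge $(v,w)\in H$ with $v,w\in U$ and $\lambda(v)=\lambda(w)$. Links are neutral. An \emph{exit of gain $c$} is a bad edge $(v,w)$ with $v\in U$ such that the concatenations $\val(v)\lambda(w)$ and $\lambda(v)c$ are equal.

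\paragraph{Step 3.} For a value $c$, call $X\subseteq U$ \emph{$c$-closed} if every $v\in X$ satisfies the following two conditions.
\begin{description}
\item[(C1)] Some path of links within $X$ leads from $v$ to the source of an exit.
\item[(C2)] Player~0 wins the following stopping game on $X$ from $v$. It uses the edges of $H$. Links into $X$ are open, links leaving $X$ and exits of gain less than $c$ are lost, and all other edges are won.
\end{description}
Both conditions on $v$ are preserved when $X$ grows. So there is a largest $c$-closed set $X_c$, which we obtain from $U$ by repeatedly deleting vertices that violate a condition. For $v\in U$, let $\gamma(v)=\max\{c\mid v\in X_c\}$.

\paragraph{Step 4.} Obtain $H'$ from $H$ by deleting all links $(v,w)$ with $\gamma(w)<\gamma(v)$.

\medskip
Say that $H$ \emph{represents} $\Sigma_i$ if $H$ is sound, $\xi_H\in\Sigma_i$, and all strategies in $\Sigma_i$ use only edges of $H$. Clearly, $E_0$ represents $\Sigma_0$. The next lemma is the core of the construction.

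\begin{lemma}\label{lem:round}
If $H$ represents $\Sigma_{2j-2}$, then in round $j$ the function $\gamma$ is defined on all of $U$, and $H'$ represents $\Sigma_{2j}$.
\end{lemma}

Randomization is needed only because infinitely many prefixes have to be served.

\begin{lemma}\label{lem:horizon}
For every sound $H$ and every $N$, some pure adaptive strategy has the same summaries as $\xi_H$ at all prefixes of length at most $N$.
\end{lemma}

By Lemma~\ref{lem:round}, the final set $H$ represents $\Sigma_{2m-2}$. Each round solves $O(nm)$ stopping games, each with at most $m$ queries. The stepwise adaptive strategies are exactly those realizing $L_H$ (see Appendix~\ref{app:cons}), so Lemma~\ref{lem:pure} finds a pure one if there is any. With Lemmas~\ref{lem:conservative} and~\ref{lem:horizon}, we obtain our second result.

\begin{theorem}\label{thm:step}
Every game as defined in Section~\ref{sec:prelim} has a stepwise adaptive, and hence undominated, randomized strategy $\xi_H$. The set $H$ can be computed from $\val$ in polynomial time with $O(nm^3)$ queries. Moreover:
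\begin{enumerate}
\item A possibly randomized strongly adaptive strategy exists if and only if $L_H=S$, and then $\xi_H$ is one.
\item For every $N$, a pure adaptive strategy attains the summaries of $\xi_H$ at all prefixes of length at most $N$.
\item For parity and mean payoffs, one can decide whether a pure stepwise adaptive strategy exists, and if so compute one, within the time and memory bounds of Theorem~\ref{thm:strong}.
\end{enumerate}
\end{theorem}

\section{Strategies for rLTL Games}\label{sec:rltl}

We apply both theorems to the product game of Section~\ref{sec:prelim}. A parity game with $N$ vertices and fewer than $\log_2 N$ colors can be solved in time $O(N^5)$~\cite{Calude}. Our games have $2^{O(|\varphi|)}$ colors, so this condition holds after padding them to doubly-exponential size. Every oracle call thus takes time polynomial in the arena and doubly exponential in $|\varphi|$. The decision problem alone already requires this much time.

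\begin{lemma}\label{lem:hard}
Deciding whether an rLTL game has a strongly adaptive strategy is 2EXPTIME-hard, both for pure and for randomized strategies.
\end{lemma}

Altogether, we have the following strengthening of~\cite[Theorem~4]{NNZ}.

\begin{theorem}\label{thm:rltl}
For every rLTL game, a possibly randomized stepwise adaptive strategy can be computed in time polynomial in the arena and doubly exponential in the formula $\varphi$. This strategy
\begin{enumerate}
\item is undominated;
\item is strongly adaptive whenever some pure or randomized strategy is;
\item is pure, with memory size $2^{2^{O(|\varphi|)}}$, whenever a pure stepwise adaptive strategy exists, and in particular whenever a pure strongly adaptive one does.
\end{enumerate}
The existence of a strongly adaptive strategy is 2EXPTIME-complete, both for pure and for randomized strategies.
\end{theorem}

\section{Conclusion}

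Strongly adaptive strategies can fail to exist because the optimal summaries of different prefixes conflict, or because offering a bad move forever is incompatible with securing the value. We showed how to detect both situations for parity and mean payoffs, with an overhead polynomial in the number of values. We also showed that optimizing summaries entry by entry, with randomization, always yields an undominated strategy, and that nothing is lost by doing so when a strongly adaptive strategy exists.

Our proofs use that there are finitely many values and that the arena is deterministic. Discounted payoffs and stochastic arenas remain to be studied.

\begin{thebibliography}{99}

\bibitem{ALM} Alur, R., La Torre, S., Madhusudan, P.: Playing games with boxes and diamonds. In: CONCUR (2003)

\bibitem{BPRS} Brenguier, R., P\'erez, G.A., Raskin, J.-F., Sankur, O.: Admissibility in quantitative graph games. In: FSTTCS (2016). arXiv:1611.08677

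\bibitem{Calude} Calude, C.S., Jain, S., Khoussainov, B., Li, W., Stephan, F.: Deciding parity games in quasipolynomial time. In: STOC (2017)

\bibitem{CHL} Chatterjee, K., Horn, F., L\"oding, C.: Obliging games. In: CONCUR. LNCS, vol.~6269, pp.~284--296 (2010)

\bibitem{DPZ} De Giacomo, G., Parretti, G., Zhu, S.: LTL$_f$ adaptive synthesis for multi-tier goals in nondeterministic domains. arXiv:2504.20983 (2025)

\bibitem{Dresher} Dresher, M.: Games of Strategy: Theory and Applications. Prentice-Hall (1961)

\bibitem{EM} Ehrenfeucht, A., Mycielski, J.: Positional strategies for mean payoff games. Int. J. Game Theory 8, 109--113 (1979)

\bibitem{EJ} Emerson, E.A., Jutla, C.S.: Tree automata, mu-calculus and determinacy. In: FOCS (1991)

\bibitem{Poly} Explicit strongly polynomial bounds for mean-payoff and parity games. Preprint, arXiv:2612.09645 (2026)

\bibitem{Faella} Faella, M.: Best-effort strategies for losing states. arXiv:0811.1664 (2008)

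\bibitem{HP} Hausmann, D., Piterman, N.: Faster and smaller solutions of obliging games. In: CONCUR (2024). arXiv:2407.11856

\bibitem{KMS} Krishna, S., Mallik, K., Suman, A.S.: Adaptive strategies for GR(1) games. arXiv:2608.28391 (2026)

\bibitem{Martin} Martin, D.A.: Borel determinacy. Ann. Math. 102, 363--371 (1975)

\bibitem{NNZ} Nayak, S.P., Neider, D., Zimmermann, M.: Robustness-by-construction synthesis: Adapting to the environment at runtime. In: ISoLA (2022). Numbering refers to arXiv:2204.10912

\bibitem{Rosner} Rosner, R.: Modular Synthesis of Reactive Systems. Ph.D. thesis, Weizmann Institute of Science (1992)

\bibitem{Strotz} Strotz, R.H.: Myopia and inconsistency in dynamic utility maximization. Rev. Econ. Stud. 23, 165--180 (1955)

\bibitem{TN} Tabuada, P., Neider, D.: Robust linear temporal logic. In: CSL (2016)

\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:basic} and~\ref{lem:sound}}

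\begin{proof}[of Lemma~\ref{lem:basic}]
(a) The set $T(\sigma,\p)$ is closed under nonempty prefixes, and a trace left of $s$ is left of every extension of $s$. This gives necessity. Conversely, $s\in T(\sigma,\p)$ implies $\sm(\sigma,\p)\preceq s$. So the summary is left of $s$, which is excluded, or it has $s$ as a prefix.

(b) Let $b=\val(v)$. The set $T(\sigma,\p)$ consists of $(b)$ and of the traces $b\circ t$, where $(v,w)$ is possible and $t\in T(\sigma,\p w)$. Among these, $(b)$ is $\prec$-largest. Furthermore, $t\mapsto b\circ t$ is strictly $\prec$-monotone on each $T(\sigma,\p w)$. The claim follows.

(c) Let $t$ be the trace of the remainder. Then
\[\sm(\sigma,\p)\preceq b\circ\sm(\sigma,\p w)\preceq b\circ t=\sm(\sigma,\p).\]
So equality holds throughout, and strict monotonicity gives $t=\sm(\sigma,\p w)$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:sound}]
A strategy enforcing $\val(v)$ from $v$ never reaches a smaller value, so it uses only neutral edges until the first bad move. Restarting with such a strategy after each of the finitely many bad moves shows that $E_0$ is sound.

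Let $H$ be sound. For every $v$, fix a pure strategy $\tau_v$ within $H$ that enforces $\val(v)$ from $v$. Given $\p$, let $q$ be the longest suffix of $\p$ that has only neutral edges and complies with $\tau_v$, where $v$ is the first vertex of $q$. Put $\tau_H(\p)=\tau_v(q)$. An infinite continuation of any prefix stays in $H$, so its edges are eventually neutral. From then on, the starting point of $q$ no longer changes. The payoff is thus at least the final value, which is at least the value of the prefix.

For parity and mean payoffs, take for each value $b$ a uniform memoryless winning strategy for $f\ge b$ in $(V,H)$, and use it at the vertices of value $b$. Again, every continuation eventually follows the strategy for its final value.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:feasible}}

\begin{proof}
Let $s$ be a prefix of $\sm(\sigma,\p)$. We show by downward induction on $j$ that every finite $\sigma$-continuation of $\p$ with trace $(b_0,\dots,b_j)$ ends in $W_j$. This is trivial for $j=k$.

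For $j<k$, keep playing $\sigma$ after such a continuation. If a further bad move occurs, then the first one leads to a value of at least $b_{j+1}$, by Lemma~\ref{lem:basic}(a). If that value equals $b_{j+1}$, the move leads into $W_{j+1}$ by the induction hypothesis. So this edge is won. Plays without a further bad move almost surely have payoff at least $b_j$, as $\sigma$ is adaptive. By Remark~\ref{rem:det}, the continuation ends in $W_j$.

Since $s\in T(\sigma,\p)$, some finite continuation has trace $s$. Applying the claim to its initial parts shows that $s$ is feasible.

Conversely, let the finite path $\pi$ witness feasibility, and let $\tau=\tau_{E_0}$. We define a pure strategy $\sigma$. After $\p$, it follows $\pi$ as long as Player~1 does, and it switches to $\tau$ when $\pi$ ends. If she leaves $\pi$, then at that moment, and after every later bad move, Player~0 inspects the trace since $\p$. If it equals $(b_0,\dots,b_j)$ with $j<k$, he starts a winning strategy of the stopping game defining $W_j$. Otherwise, he switches to $\tau$ for good. At all prefixes that do not arise in this way, $\sigma$ agrees with $\tau$.

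For $j<k$, neutral edges of Player~1 from $W_j$ stay in $W_j$, and so do the moves of a winning strategy. Her bad edges from $W_j$ are won, so they lead into $W_{j+1}$ or to a value above $b_{j+1}$. Hence $\sigma$ is well defined, and no continuation of $\p$ has a trace left of $s$. As $\pi$ is a continuation with trace $s$, Lemma~\ref{lem:basic}(a) gives the claim, provided that $\sigma$ is adaptive.

To verify this, consider an infinite continuation of an arbitrary prefix. It uses only edges of $E_0$. From some point on, it either follows $\tau$ or is an infinite play of a winning strategy in one stopping game. In both cases its payoff is at least the value at that point, and thus at least the value of the prefix.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:realize}}

\begin{proof}
Let $\sigma$ realize $\Lambda$. By Lemma~\ref{lem:basic}(b), every possible move $(v,w)$ satisfies $\Lambda(v)\preceq\val(v)\circ\Lambda(w)$, which gives the Consistent property. For the Inviting property, take a continuation whose trace is the summary and cut it after its first bad edge. By Lemma~\ref{lem:basic}(c), all its edges are tight. If $\sigma$ is pure, then its move is the only possible one, so this move is tight by Lemma~\ref{lem:basic}(b).

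The necessity of the Tight property does require purity, because a randomized strategy may also put probability on edges with $\Lambda(v)\prec\Lambda(w)$. The ``only if'' direction of the lemma is therefore claimed for pure strategies only, and it is used only for them.

Conversely, assume the three properties. We show by induction on the length that every finite continuation starting in $v$ has a trace $\succeq\Lambda(v)$. The trivial path has trace $(\val(v))$, which is a prefix of $\Lambda(v)$. If the continuation starts with $(v,w)$ and its remainder has trace $t$, then
\[\val(v)\circ t\succeq\val(v)\circ\Lambda(w)\succeq\Lambda(v),\]
by the induction hypothesis and the first two properties.

Now concatenate invitations until $F$ is reached. This terminates, as each invitation increases the value. The result is a continuation of tight edges ending in $F$, so its trace is $\Lambda(v)$. Hence $\Lambda(v)$ is the summary.\qed
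\end{proof}

\section{Proof of Lemma~\ref{lem:pure}}

\begin{proof}
We first check the Consistent property, and that every vertex has a tight edge. Both are necessary by Lemma~\ref{lem:realize}; for $v\in V_1\cap F$, consistency already makes all edges from $v$ tight. Note that tight neutral edges preserve $\Lambda$, so they cannot enter $F$ from outside.

\paragraph{Parity Payoffs.}
Let $\Omega(v)=\Omega_{\val(v)}(v)$. The value is eventually constant on every $E_0$-path. Hence a pure strategy within $E_0$ is adaptive if and only if all infinite continuations of all prefixes satisfy the parity condition $\Omega$.

Consider the following \emph{proposal game}. In a round at $v$, Player~0 proposes a tight edge from $v$. If $v\in V_0$, this edge is taken. If $v\in V_1$, then Player~1 either accepts it, or rejects it and takes any edge from $v$. The round is \emph{marked} if $v\in F$, or the proposal is rejected, or the edge taken is bad. Player~0 wins if the path satisfies $\Omega$ and infinitely many rounds are marked.

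Suppose a pure $\sigma$ realizes $\Lambda$. Given $v$, choose a prefix $\p$ ending in $v$. Player~0 wins from $v$ by keeping the path a $\sigma$-continuation of $\p$, as follows. At vertices of $F$, he proposes the move of $\sigma$ or, in $V_1$, any edge. If he is outside $F$ at the start or after a marked round, he selects a continuation that is an invitation and proposes its edges until the next marked round. That round comes at the latest with the last edge of the invitation. The path satisfies $\Omega$ because $\sigma$ is adaptive.

Next, we turn the proposal game into a parity game. We add a register $r\in\{0,2,\dots,2\lfloor d/2\rfloor\}$. In a round at $v$, put
\[
(r',o)=\begin{cases}(\max\{r,\Omega(v)\},\,-1)&\text{if $\Omega(v)$ is even,}\\(r,\,\Omega(v))&\text{if $\Omega(v)$ is odd.}\end{cases}
\]
An unmarked round emits the color $o$ and stores $r'$. A marked round emits $\max\{r',o\}$ and stores $0$. If only finitely many rounds are marked, then almost all emitted colors are odd. Otherwise, the largest color emitted infinitely often is the largest $\Omega$-color occurring infinitely often. So this parity game, which has $O((d+1)|E|)$ vertices and edges, is equivalent to the proposal game for every initial register value.

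Suppose Player~0 wins it from all positions $(v,r)$, and let $\pi(v,r)$ be the proposals of a uniform memoryless winning strategy. Define $\sigma$ with the register as its memory. At $v\in V_0$, it takes the edge $\pi(v,r)$. On reading any edge $e$ from a vertex $v$, it updates $r$ as above, treating the round as rejected if and only if $e\ne\pi(v,r)$.

Every infinite $\sigma$-continuation of every prefix then corresponds to a play of $\pi$ from some $(v,r)$, and that play is winning. Thus $\sigma$ is adaptive and has the Tight property. From a prefix ending outside $F$, let Player~1 accept all proposals. The path stays outside $F$ as long as its edges are neutral, so the first marked round takes a bad edge. This is the Inviting property, and $\sigma$ realizes $\Lambda$ by Lemma~\ref{lem:realize}.

\paragraph{Mean Payoffs.}
Let $H$ consist of the tight edges and all edges of Player~1. We check that $H$ is sound and that every vertex outside $F$ has an invitation. Both are necessary by Lemma~\ref{lem:realize}.

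Suppose both hold. Let $\pi$ be the memoryless strategy that takes the first edge of a shortest invitation outside $F$, and that agrees with the memoryless $\tau_H$ on $F$. Shortest invitations have at most $n$ edges. Let $\sigma$ follow $\pi$ if the length of the prefix lies in an interval $[i^2,i^2+n)$ with $i\in\mathbb N$, and $\tau_H$ otherwise.

The Tight property is clear. From a prefix ending outside $F$, let Player~1 follow shortest invitations. Then all edges are tight and $F$ is avoided until a bad edge is taken. This happens at the latest during the next full interval. So the Inviting property holds.

Finally, consider an infinite continuation with final value $b$. Every cycle that complies with $\tau_H$ and consists of vertices of value $b$ has mean weight at least $b$. Decomposing into cycles, a segment of length $\ell$ of this kind has weight at least $b\ell-C$, for a constant $C$. The first $t$ steps meet $O(\sqrt t)$ intervals, so their weight is at least $bt-O(\sqrt t)$. Hence $\sigma$ is adaptive, and it realizes $\Lambda$ by Lemma~\ref{lem:realize}.\qed
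\end{proof}

\section{Proof of Lemma~\ref{lem:memory}}

\begin{proof}
Let $k=\lfloor d/2\rfloor$. The case $k=0$ is trivial. For $k\ge1$, take a vertex $z\in V_0$ and vertices $x_1,\dots,x_k,y_0,\dots,y_k\in V_1$. The edges are
\[z\to y_0,\qquad z\to x_i,\ \ x_i\to z,\ \ x_i\to y_i\ \ (1\le i\le k),\qquad y_i\to z\ \ (0\le i<k),\]
and a loop at $y_k$. The vertices $z$ and $y_k$ have color $0$, each $x_i$ has color $2i-1$, and $y_i$ has color $2i+2$ for $i<k$. A path has payoff $2$ if it reaches $y_k$. Any other path has payoff $1$ if it satisfies the parity condition, and $0$ if not. This is a parity payoff. All vertices except $y_k$ have value $1$, and the only bad edge is $x_k\to y_k$.

Let Player~0 move from $z$ to $x_{i+1}$ if the previous vertex was $y_i$, and to $y_0$ otherwise. A continuation avoiding $y_k$ eventually decomposes into blocks of the form $z\,y_0\,z\,x_1\,y_1\cdots y_{i-1}\,z\,x_i$, whose largest color is $2i$. So the strategy is adaptive. It keeps $y_k$ reachable from every prefix, so it has the best possible summary $(1,2)$ at all prefixes not ending in $y_k$. Thus it is strongly adaptive.

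Now let $\sigma$ be any pure strongly adaptive strategy. Number the moves from $z$ to $y_0,x_1,\dots,x_k$ by $0,\dots,k$. Every prefix ending in $z$ has a continuation that uses move $k$. Suppose $\sigma$ never uses some move $i<k$. Starting from $z$, Player~1 follows such a continuation until the first move $j>i$ is made, and then she returns from $x_j$ to $z$. All earlier colors in this segment are at most $2i$, so its largest color is the odd number $2j-1$. Repeating this forever yields payoff $0$, which contradicts adaptivity. So $\sigma$ makes $k+1$ different moves at $z$, and it needs $k+1$ memory states.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:conservative}}\label{app:cons}

The following observation is immediate by induction on $i$.

\begin{remark}\label{rem:scores}
If $\sigma\in\Sigma_i$, then $\Sigma_i$ is the set of adaptive strategies whose first $i$ scores agree with those of $\sigma$ at every prefix.
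\end{remark}

\begin{proof}
Let $\sigma$ be stepwise adaptive. By Remark~\ref{rem:scores}, the stepwise adaptive strategies are exactly the adaptive strategies with the same summaries as $\sigma$.

Let $\sigma'$ be adaptive with $\sm(\sigma',\p)\ge_\lex\sm(\sigma,\p)$ for all $\p$. We show $\sigma'\in\Sigma_i$ by induction on $i$. If $\sigma'\in\Sigma_{i-1}$, then the first $i-1$ scores of the two strategies agree everywhere. Hence $c_i(\sigma',\p)\ge c_i(\sigma,\p)$ for all $\p$, which implies $\sigma'\in\Sigma_i$. So $\sigma'$ has the same summaries as $\sigma$ and does not dominate it. The last claim follows by taking a strongly adaptive $\sigma'$.

That claim also requires that some stepwise adaptive strategy exists, which is provided by Lemma~\ref{lem:round}. The proof of that lemma uses only Remark~\ref{rem:scores} from this section.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:round}}

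\begin{proof}
We proceed in six parts.

\paragraph{1. The set $\Sigma_{2j-1}$.}
Let $\sigma\in\Sigma_{2j-2}$ and let $\p$ end in $v$. By Remark~\ref{rem:scores}, truncating $\sm(\sigma,\p)$ to $j$ entries gives $\lambda(v)$. Moreover, $T(\sigma,\p)\subseteq T_H(v)$. If $v\notin U$, then $\lambda(v)=L_H(v)$ has no proper extension in $T_H(v)$, and so $c_{2j-1}(\sigma,\p)=0$. If $v\in U$, then $c_{2j-1}(\xi_H,\p)=1$. Therefore $\xi_H\in\Sigma_{2j-1}$.

By Remark~\ref{rem:scores}, an adaptive $\sigma$ thus lies in $\Sigma_{2j-1}$ if and only if, for all $\p$ with last vertex $v$,
\begin{equation}\label{eq:odd}
\sm(\sigma,\p)\ \begin{cases}\text{equals }\lambda(v)&\text{if }v\notin U,\\ \text{properly extends }\lambda(v)&\text{if }v\in U.\end{cases}
\end{equation}
In the second case, let $g(\sigma,\p)=c_{2j}(\sigma,\p)$ be the entry following $\lambda(v)$. In the first case, the score $c_{2j}$ is $\bot$ for all these strategies.

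\paragraph{2. The next entry.}
Let $\sigma\in\Sigma_{2j-1}$, let $\p$ end in $v\in U$, and let $(v,w)$ be a possible move. It lies in $H$. By~\eqref{eq:odd}, the trace $\val(v)\circ\sm(\sigma,\p w)$ properly extends $\lambda(v)$ if and only if $(v,w)$ is a link or an exit. The entry following $\lambda(v)$ is then $g(\sigma,\p w)$ or the gain of the exit, respectively. So Lemma~\ref{lem:basic}(b) gives:
\begin{description}
\item[(G1)] $g(\sigma,\p)\le g(\sigma,\p w)$ for every possible link $(v,w)$, and every exit from $v$ has gain at least $g(\sigma,\p)$.
\end{description}
Applying Lemma~\ref{lem:basic}(c) along a continuation with trace $\sm(\sigma,\p)$, up to its first bad edge, gives:
\begin{description}
\item[(G2)] Some $\sigma$-continuation of $\p$ consists of links followed by an exit of gain $g(\sigma,\p)$.
\end{description}

\paragraph{3. An upper bound.}
For $\sigma\in\Sigma_{2j-1}$ and a value $c$, we claim that
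\[Y=\{\last(\p)\mid \last(\p)\in U\text{ and }g(\sigma,\p)\ge c\}\]
is $c$-closed. Take a prefix $\p$ as in this definition. By (G1), continuations of $\p$ along links stay in $Y$ and meet no source of an exit of gain less than $c$. Together with (G2), this yields (C1). It also shows that playing $\sigma$ after $\p$ never leads to a lost edge of the stopping game on $Y$. As $\sigma$ is adaptive, it wins this game almost surely. So (C2) holds by Remark~\ref{rem:det}.

Hence $Y\subseteq X_c$. Every vertex is the end of a prefix, and $\Sigma_{2j-1}$ is nonempty. So $\gamma$ is defined on all of $U$, and
\begin{equation}\label{eq:upper}
g(\sigma,\p)\le\gamma(\last(\p))\quad\text{for all $\sigma\in\Sigma_{2j-1}$ and all $\p$ ending in $U$.}
\end{equation}

\paragraph{4. The set $H'$ is sound.}
A vertex $v\in U\cap V_1$ has no lost edge in the stopping game on $X_{\gamma(v)}$. So its links end in $X_{\gamma(v)}$ and are not deleted. Thus $H'$ contains all edges of Player~1. For the same reason,
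\begin{equation}\label{eq:exit}
\text{every exit from $v$ has gain at least $\gamma(v)$.}
\end{equation}

Put $\gamma(v)=\bot$ for $v\notin U$. A \emph{phase} of a path is a maximal segment on which the pair $(L_H,\gamma)$ is constant. Every $H'$-path has finitely many phases, for three reasons. The value never decreases. While the value is constant, $L_H$ does not decrease with respect to $\prec$, by Lemma~\ref{lem:basic}(b) applied to $\xi_H$. While $L_H$ is constant, the path either stays outside $U$ or uses only links, so $\gamma$ does not decrease.

Let Player~0 act as follows at the first vertex $v$ of each phase. If $v\notin U$, he starts a strategy that enforces $\val(v)$ within $H$. No edge from a vertex outside $U$ has been deleted, so his moves are in $H'$. If $v\in U$, he starts a winning strategy of the stopping game on $X_{\gamma(v)}$. All edges inside the phase are open in this game, so the strategy applies throughout the phase. It takes no lost edge, and hence no deleted link.

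In the last phase, the payoff is at least the value of that phase, which is at least the initial value. So $H'$ is sound.

\paragraph{5. The strategy $\xi_{H'}$ lies in $\Sigma_{2j-1}$.}
We show by downward induction on $\val(v)$ that $T_{H'}(v)$ contains $\lambda(v)$ and, if $v\in U$, a proper extension of $\lambda(v)$.

Let $v\notin U$, and take an $H$-path from $v$ with trace $L_H(v)=\lambda(v)$. By Lemma~\ref{lem:basic}(c), the trace $L_H(u)$ is a suffix of $L_H(v)$ for every vertex $u$ on it. So the path avoids $U$ and lies in $H'$.

Let $v\in U$, and follow the path that (C1) provides in $X_{\gamma(v)}$. All its vertices $u$ satisfy $\gamma(u)\ge\gamma(v)$. So its links lie in $H'$ up to the first vertex with larger $\gamma$, if there is one. At such a vertex we start again, which happens only finitely often. We obtain a path of links in $H'$ from $v$ to the source of an exit $(u,w)$. By the induction hypothesis, $\lambda(w)\in T_{H'}(w)$. Hence $T_{H'}(v)$ contains $\val(u)\lambda(w)$, which properly extends $\lambda(u)=\lambda(v)$. This completes the induction.

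The set $T_{H'}(v)\subseteq T_H(v)$ contains no trace left of $\lambda(v)$, and no proper extension of $\lambda(v)$ if $v\notin U$. By Lemma~\ref{lem:basic}(a), the strategy $\xi_{H'}$ satisfies~\eqref{eq:odd}.

\paragraph{6. The set $\Sigma_{2j}$.}
By Part~5, we may apply (G2) to $\xi_{H'}$. Along links of $H'$, the function $\gamma$ does not decrease. With~\eqref{eq:exit}, we obtain $g(\xi_{H'},\p)\ge\gamma(\last(\p))$ for all $\p$ ending in $U$. So $\xi_{H'}\in\Sigma_{2j}$ by~\eqref{eq:upper}.

Consequently, every $\sigma\in\Sigma_{2j}$ satisfies $g(\sigma,\p)=\gamma(\last(\p))$ for all these prefixes. It uses only edges of $H$, and by (G1) it uses no link that decreases $\gamma$. Therefore $H'$ represents $\Sigma_{2j}$.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:horizon}}

\begin{proof}
For every $v$, let $\ell(v)$ be the number of edges of a shortest $H$-path from $v$ with trace $L_H(v)$. If $\ell(v)>0$, select the first edge $(v,w)$ of such a path. By Lemma~\ref{lem:basic}(c), we have $L_H(v)=\val(v)\circ L_H(w)$ and $\ell(w)<\ell(v)$. If $\ell(v)=0$, select any edge of $H$ from $v$. Following the selected edges from $v$ thus produces the trace $L_H(v)$ in fewer than $n$ steps.

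Let $\sigma$ take the selected edge at prefixes of length less than $N+n$, and follow $\tau_H$ at longer ones. Then $\sigma$ is adaptive. If $\p$ has length at most $N$ and ends in $v$, then $L_H(v)\in T(\sigma,\p)\subseteq T_H(v)$. Hence $\sm(\sigma,\p)=L_H(v)$.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:hard}}

\begin{proof}
It is 2EXPTIME-hard to decide whether Player~0 can enforce an LTL formula $\psi$ from a vertex $v_0$ of a finite labelled arena $\mathcal A$~\cite{Rosner,ALM}. We may assume that $v_0$ has no incoming edges, and that $\psi$ uses only negation, conjunction, next, and until. Let $\dot\psi$ be the same formula read in rLTL. The first bit of its value is the LTL truth value of $\psi$~\cite{TN}, so $\dot\psi$ has value $4$ exactly on the models of $\psi$. Recall also that $\neg\neg\chi$ has value $4$ if $\chi$ has value $4$, and value $0$ otherwise.

Let $a$ and $e$ be fresh propositions, and add $e$ to the label of $v_0$. Take the disjoint union of $\mathcal A$ and the arena of Example~\ref{ex:conflict}, and add the edge $v\to v_0$. The specification is
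\[\varphi=\boxdot a\ \vee\ \neg\neg\,\dot\Diamond(e\wedge\dot\psi),\]
where $\dot\Diamond$ is the robust eventually operator. A play that ends up in $\mathcal A$ has value $4$ if it visits $v_0$ and satisfies $\psi$ from there, and value $0$ otherwise. All other plays have the same value as in Example~\ref{ex:conflict}.

Suppose Player~0 cannot enforce $\psi$. Then the new edge decreases the value, so no adaptive strategy uses it. By the argument of Example~\ref{ex:conflict}, no strategy, pure or randomized, is strongly adaptive.

Suppose he can enforce $\psi$. Then prefixes ending in $v$ have value $4$. All adaptive strategies have summary $(4)$ at prefixes of value $4$, summary $(3,4)$ at $u$, summary $(1,2)$ at prefixes ending in $w$, and the same one-entry summaries in the lassos.

The remaining prefixes end in $\mathcal A$ and have value $0$. There, the only possible summaries are $(0)$ and $(0,4)$, and every behavior secures the value $0$. At these prefixes, let Player~0 follow a shortest path to a bad edge in the product game, if there is such a path. Everywhere else, let him follow $\tau_{E_0}$. This pure strategy is adaptive, and it attains $(0,4)$ whenever any strategy does. So it is strongly adaptive.\qed
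\end{proof}

\end{document}
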